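# How Many Gradient Paths Does a World Model Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be trained by backpropagating through a world model that reads its own earlier predictions. The main theorem of Ma et al. (2024) bounds the resulting gradient by $O(L_s^H)$, where $H$ is the horizon and $L_s$ bounds the model's derivative in each past state. Is there a direct way to see the growth rate? We show that it suffices to count: gradient paths correspond to subsets of $\{1,\dots,H\}$ with at least two elements, and the binomial theorem gives the exact worst case. That worst case has order $(1+L_s)^H$, so the theorem is false as printed. Our three-line proof establishes the optimal replacement under the same hypotheses. The same expansion recovers the printed rate when $L_s>1$ bounds the sum of the derivative norms over past states, and it contains the bound of Ma et al. for Actions World Models.

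## 1 Introduction

Model-based policy optimization often unrolls a learned model and differentiates the predicted return. Over long horizons, the products of Jacobians in this computation can explode, as they do in recurrent networks (Pascanu et al., 2013). Ma et al. (2024) observed that conditioning on the whole history does not remove the problem. Each prediction is fed back into the model, which creates what they call *circuitous gradient paths*.

Their Theorem 1 quantifies this effect. Its proof sets up a recursive inequality for the sensitivity of each state to each action, estimates the solution, and sums over both time indices. A separate argument gives a lower bound. In this paper we start from a different question: *how many gradient paths are there?*

A path is determined by the set of times it visits, and every set of at least two times occurs. Bounding each path and applying the binomial theorem finishes the proof. There is no recursive inequality to solve. Tightness needs no further estimate, because in a scalar linear model every path attains its bound.

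The count also shows that **the printed rate $O(L_s^H)$ is false under the printed hypotheses**. We therefore prove a corrected theorem, with the same hypotheses and a conclusion that cannot be improved at any horizon. The correction strengthens the message of Ma et al.: exponential growth is possible for every $L_s>0$. We then give a stronger hypothesis under which the printed rate holds, and derive their bounds for models conditioned only on actions.

## 2 Background

**Problem definition.** We use the setting of Ma et al. (2024). States lie in $\mathbb R^n$, actions in $\mathbb R^m$, and policy parameters $\theta$ in $\mathbb R^d$. The initial state $\hat s_1=s_1$ is fixed, and $H\ge2$. A *History World Model* (HWM) $h$, a policy $\pi_\theta$ and a reward $r$, all differentiable, define

$$
J^h(\theta;H)=\sum_{t=1}^H r(\hat s_t),\qquad
\hat s_{t+1}=h(\hat s_{1:t},a_{1:t}),\qquad
a_t=\pi_\theta(\mathrm{sg}[\hat s_t]).
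$$

The stop-gradient $\mathrm{sg}$ passes on the value of its argument and is assigned derivative zero. Vectors carry the Euclidean norm and matrices the operator norm. Gradients are row vectors.

**The policy gradient.** For $1\le i<t$, denote the partial derivatives along the rollout by

$$
S_{t,i}=\frac{\partial h(\hat s_{1:t-1},a_{1:t-1})}{\partial \hat s_i},\qquad
A_{t,i}=\frac{\partial h(\hat s_{1:t-1},a_{1:t-1})}{\partial a_i}.
$$

Let $P_t=\partial\pi_\theta(\hat s_t)/\partial\theta$ and $R_t=\partial r(\hat s_t)/\partial\hat s_t$. Writing $D_t$ for the derivative of $\hat s_t$ in $\theta$ under the stop-gradient convention, the chain rule reads

$$
\nabla_\theta J^h=\sum_{t=1}^H R_tD_t,\qquad
D_t=\sum_{i<t}\bigl(A_{t,i}P_i+S_{t,i}D_i\bigr),\qquad D_1=0. \tag{1}
$$

**Standing assumptions.** The reward is $L_r$-Lipschitz, so $\|R_t\|\le L_r$. The policy satisfies $\|P_t\|\le L_\pi$, which is how Ma et al. use the term "$L_\pi$-policy" in their proofs. The constants $L_r,L_\pi,L_a,L_s$ are positive and independent of $H$, and we write $C=L_rL_aL_\pi$.

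## 3 Counting Gradient Paths in History World Models

Ma et al. assume that the model has a bounded derivative in each input separately:

$$
\|A_{t,i}\|\le L_a,\qquad \|S_{t,i}\|\le L_s\qquad\text{for all } i<t. \tag{2}
$$

Every path from the parameters to a reward has the form

$$
\theta\to a_{t_1}\to\hat s_{t_2}\to\cdots\to\hat s_{t_j}\to r(\hat s_{t_j}),
\qquad 1\le t_1<\dots<t_j\le H,\quad j\ge2.
$$

There are $\binom Hj$ paths that visit $j$ times, and each has $j-2$ state-to-state edges. This gives the main theorem. All proofs are in Appendix A.

**Theorem 1.** *Under (2),*

$$
\|\nabla_\theta J^h(\theta;H)\|\;\le\; C\sum_{j=2}^H\binom Hj L_s^{\,j-2}
\;=\;C\,\frac{(1+L_s)^H-1-HL_s}{L_s^2}.
$$

*Equality holds for every $H$ and $\theta$ in the scalar system*

$$
s_1=0,\qquad r(s)=L_rs,\qquad \pi_\theta(s)=L_\pi\theta,\qquad
h(\hat s_{1:t},a_{1:t})=\sum_{i=1}^t(L_s\hat s_i+L_aa_i). \tag{3}
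$$

### 3.1 Comparison with the Printed Bound

Under (2), Theorem 1 of Ma et al. asserts that

$$
\|\nabla_\theta J^h(\theta;H)\|=O(HL_r+H^2L_\pi+H^2L_a+H^2L_s^H)=O(L_s^H). \tag{4}
$$

System (3) satisfies their hypotheses at all inputs and violates both forms of (4) for every $L_s>0$. For a check by hand, take $L_s=2$ and set the other constants to $1$. The states are $0,\theta,4\theta,13\theta,40\theta,\dots$, and the gradient is $(3^H-1-2H)/4$, which is not $O(H^22^H)$.

The example does not exploit the stop-gradient, since its policy ignores the state. Nor does it exploit model error. Subtracting consecutive predictions shows that it exactly reproduces the Markovian dynamics $s_{t+1}=(1+L_s)s_t+L_aa_t$ from $s_1=0$.

The discrepancy enters the original proof at the inequality

$$
d_t\le L_a+L_s\sum_{i=k+1}^{t-1}d_i,\qquad d_t=\|d\hat s_t/da_k\|,
$$

from which $d_t=O(L_a+L_s^{t-k})$ is inferred. In the case of equality, however, the solution is $d_t=L_a(1+L_s)^{t-k-1}$. The lower bound $\Omega(L_s^H)$ of Ma et al. is consistent with Theorem 1: it keeps only the path indexed by the full set $\{1,\dots,H\}$.

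### 3.2 When the Printed Rate Holds

The base $L_s$ is correct if $L_s>1$ bounds the combined sensitivity to all past states.

**Proposition 1.** *Suppose that $\|A_{t,i}\|\le L_a$ for all $i<t$ and that $\sum_{i<t}\|S_{t,i}\|\le L_s$ for all $t$. Then*

$$
\|\nabla_\theta J^h(\theta;H)\|\le C\sum_{q=2}^H\binom q2L_s^{\,H-q},
$$

*and this bound is attained. For $L_s>1$ it is at most $CL_s^{H+1}/(L_s-1)^3=O(L_s^H)$.*

A Markovian model has at most one nonzero $S_{t,i}$ for each $t$, so for such a model this hypothesis coincides with (2). The two differ only when the model reads several past states.

## 4 Counting Gradient Paths in Actions World Models

An *Actions World Model* (AWM) predicts $\hat s_{t+1}=g(s_1,a_{1:t})$. It is an HWM that ignores its own predictions, so only the two-element subsets contribute. This is the second theorem of Ma et al., which holds as printed.

**Theorem 2** (Ma et al., 2024). *For every differentiable AWM $g$,*

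$$
\|\nabla_\theta J^g(\theta;H)\|\le L_rL_\pi\sum_{t=1}^H\sum_{k=1}^{t-1}
\left\|\frac{\partial g(s_1,a_{1:t-1})}{\partial a_k}\right\|.
$$

Ma et al. consider two architectures. The first is the recurrent network

$$
x_{t+1}=\sigma(W_xx_t)+W_aa_t+b,\qquad \hat s_{t+1}=W_ox_{t+1},
$$

where $x_1$ is fixed and $\sigma$ acts coordinatewise with $|\sigma'|\le1/\beta$.

**Corollary 1.** *If $\eta=\|W_x\|/\beta>1$, the recurrent AWM satisfies*

$$
\|\nabla_\theta J^g(\theta;H)\|\le L_rL_\pi\|W_o\|\|W_a\|\,\frac{\eta^H}{(\eta-1)^2}.
$$

The second is a self-attention layer. With $M=W_q^\top W_k$ formed from the query and key matrices, it predicts

$$
\hat s_{t+1}=W_v\sum_{i=1}^tc_ia_i,\qquad
c=\operatorname{softmax}(z),\qquad z_i=a_t^\top Ma_i.
$$

They give the bound $O(H^3)$, assuming in the proof that actions are bounded. Since the weights $c_i$ sum to one, the same assumption gives a linear bound.

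**Proposition 2.** *If $\|a_t\|\le\alpha$ for all $t$, the self-attention AWM satisfies*

$$
\|\nabla_\theta J^g(\theta;H)\|\le (H-1)\,L_rL_\pi\|W_v\|\bigl(1+4\alpha^2\|M\|\bigr).
$$

## 5 Related Work

**Policy gradients through world models.** The setting, the comparison between HWMs and AWMs, and the explanation by circuitous paths are due to Ma et al. (2024). Later work cites their qualitative conclusion (Li et al., 2026; Zhao et al., 2026). We know of no other proof of their Theorem 1 and no earlier correction of its rate. Their recursion could be repaired with the discrete Gronwall inequality (see Clark, 1987), followed by two geometric summations. Counting subsets replaces these steps by one use of the binomial theorem.

**Derivatives as sums over paths.** Expanding a derivative over the paths of a computational graph is classical (Bauer, 1974). DiPietro et al. (2017) use it for recurrent networks with delays. The closest formula to ours is Proposition 1 of Kerg et al. (2020), which indexes the gradient paths of attentive recurrent networks by increasing sequences of times in order to study vanishing gradients. The binomial count of paths appears in the analysis of residual networks by Veit et al. (2016). We borrow these ideas. Our contribution is their application to the HWM bound, with the exact worst case and the correction that follow.

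**Sensitivity of sequence models.** Corollary 1 uses the standard recurrent estimate of Pascanu et al. (2013). Proposition 2 uses the dimension-free $\ell_\infty$-to-$\ell_1$ bound for softmax found in Edelman et al. (2022), which we rederive. Some restriction on the inputs is needed for such an estimate, since dot-product self-attention is not globally Lipschitz (Kim et al., 2021).

## 6 Conclusions and Limitations

The policy gradient through an HWM has one term for each set of at least two time steps. Under the hypotheses of Ma et al., its worst-case norm is therefore a binomial sum of order $(1+L_s)^H$. Their rate $L_s^H$ holds when $L_s>1$ bounds the combined sensitivity to the history.

These are worst-case statements. The extremal model is linear, and we do not claim that trained transformers attain its rate. The AWM bounds rely on the stop-gradient, and Proposition 2 concerns a single attention layer. The original proof of Theorem 2 is already one line long, and we claim no simplification of it.

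## Appendix A: Proofs

**Proof of the bound in Theorem 1.** In (1), repeatedly substitute the formula for $D_t$ into itself. The time indices strictly decrease, so the substitution terminates and gives

$$
\nabla_\theta J^h=\sum_{j=2}^H\ \sum_{1\le t_1<\dots<t_j\le H}
R_{t_j}\,\underbrace{S_{t_j,t_{j-1}}\cdots S_{t_3,t_2}}_{j-2\text{ factors}}\,A_{t_2,t_1}P_{t_1}. \tag{5}
$$

The inner sum has $\binom Hj$ terms, each of norm at most $CL_s^{j-2}$. The triangle inequality gives the bound, and the binomial theorem gives its closed form. $\square$

**Proof of the bounds in Proposition 1.** Bound each term of (5) by the product of the norms of its factors, and fix $j$ and $t_j=t$. Since $t_1\le t-j+1$, the sum over $t_1$ contributes at most $(t-j+1)L_aL_\pi$. The sums over $t_2,\dots,t_{j-1}$, taken in that order, each contribute a factor of at most $L_s$. Hence

$$
\|\nabla_\theta J^h\|\le C\sum_{j=2}^HL_s^{j-2}\sum_{t=j}^H(t-j+1)
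=C\sum_{j=2}^H\binom{H-j+2}{2}L_s^{j-2}.
$$

Set $q=H-j+2$ to obtain the first bound. For $L_s>1$, the second follows from $\sum_{q\ge2}\binom q2x^q=x^2/(1-x)^3$ at $x=1/L_s$. $\square$

**Proof of Theorem 2.** For an AWM, $S_{t,i}=0$ whenever $i\ge2$. Since $t_2\ge2$, every term of (5) with $j\ge3$ vanishes. What remains is $\sum_{k<t\le H}R_tA_{t,k}P_k$, and each summand has norm at most $L_rL_\pi\|A_{t,k}\|$. $\square$

**Proof of Corollary 1.** Each recurrent step has Jacobian norm at most $\eta$, so $\|A_{t,k}\|\le\|W_o\|\|W_a\|\eta^{t-k-1}$. Apply Theorem 2 together with

$$
\sum_{t=1}^H\sum_{k=1}^{t-1}\eta^{t-k-1}\le\sum_{t=1}^H\frac{\eta^{t-1}}{\eta-1}\le\frac{\eta^H}{(\eta-1)^2}.\qquad\square
$$

**Proof of Proposition 2.** Fix $t$ and a unit vector $v\in\mathbb R^d$. Let a dot denote the directional derivative along the action perturbation $\dot a_i=P_iv$. Then $\|\dot a_i\|\le L_\pi$ and $|\dot z_i|\le2\alpha\|M\|L_\pi$. Differentiating the softmax gives

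$$
|\dot c_i|=c_i\Bigl|\dot z_i-\sum_lc_l\dot z_l\Bigr|\le4\alpha\|M\|L_\pi\,c_i.
$$

Since $\sum_ic_i=1$,

$$
\|D_{t+1}v\|=\Bigl\|W_v\sum_i(c_i\dot a_i+\dot c_ia_i)\Bigr\|
\le L_\pi\|W_v\|\bigl(1+4\alpha^2\|M\|\bigr).
$$

Insert this into $\nabla_\theta J^g=\sum_{t=2}^HR_tD_t$. $\square$

### A.1 Tightness of Theorem 1

In system (3), $R_t=L_r$, $P_t=L_\pi$, $A_{t,i}=L_a$ and $S_{t,i}=L_s$. Every term of (5) therefore equals $CL_s^{j-2}$, and the bound is an equality. $\square$

### A.2 Tightness of Proposition 1

Replace the model in (3) by $h(\hat s_{1:t},a_{1:t})=L_s\hat s_t+L_a\sum_{i\le t}a_i$, which satisfies the hypotheses of Proposition 1. A term of (5) equals $CL_s^{j-2}$ if $t_2,\dots,t_j$ are consecutive, and is zero otherwise. Given $j$ and $t_j=t$, this leaves exactly $t-j+1$ choices of $t_1$, so the first bound of Proposition 1 is an equality. $\square$
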